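# THE COST OF NOT KNOWING THE ORACLE'S RELIABILITY IN STOCHASTIC ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one-dimensional stochastic root finding from signs, a query at $x$ points toward the root with some probability $p(x)>1/2$. Probabilistic bisection must be told $p(x)$. We determine what this information is worth when $p(\cdot)$ may be arbitrarily irregular. A problem class is given by lower bounds on the distribution of the signal $2p-1$ at each dyadic distance from the root. These bounds may not increase toward the root, and they constrain at most half of the points. For every such class we find the minimax budget for success probability $3/4$, up to universal constant factors in the budget and the tolerance. It is a sum over distances. A distance at which a fraction $\eta$ of the points is guaranteed signal $s$ contributes $1/\eta+1/s^2$ if $p$ is reported, $1/(\eta s^2)$ if it is not, and $1/(\eta s)^2$ if, in addition, no point may be queried twice. Withholding $p$ can therefore be free, and it can square the budget. When $p$ is reported, one algorithm is optimal for all classes. When it is not, ignorance of the class costs at most a further logarithmic factor, which cannot always be avoided.

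## 1 INTRODUCTION

Bisection locates the point $x^*$ where a function changes sign, and it uses nothing about the function except its signs. In the *stochastic root-finding problem*, the function is evaluated by a noisy simulation, and the sign observed at $x$ is correct only with probability $p(x)$. The classical method is stochastic approximation (Robbins and Monro 1951), whose error after $n$ queries is of order $n^{-1/2}$ at a simple root of a smooth function.

Waeber, Frazier, and Henderson (2011) proposed using the probabilistic bisection algorithm of Horstein (1963) instead. Their model keeps the generality of bisection, since $p(\cdot)$ may be any function that exceeds $1/2$ away from the root. Their algorithm, however, is told $p(x)$ after each query. They called this assumption unrealistic and asked how much convergence slows without it. We answer that question in the minimax sense, for the classes described in Section 2. Members of these classes need not be monotone or continuous, and they need not obey any pointwise lower bound.

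Roughly speaking, withholding $p$ turns a sum into a product. Suppose that, at the current distance from the root, a fraction $\eta$ of the points has $2p-1\ge s$. A policy that is told $p$ spends $1/\eta$ queries finding such a point and $1/s^2$ queries reading its direction. A policy that is not told $p$ needs of order $1/(\eta s^2)$ queries. We identify the corresponding costs for a general distribution of the signal. We then show that the costs of successive halvings of the distance add up, in both the upper and the lower bound.

Earlier rates of convergence rest on stronger assumptions. For constant and known $p$, see Burnashev and Zigangirov (1974) and Waeber, Frazier, and Henderson (2013). For unknown $p$ with $p(x)-1/2\ge c|x-x^*|$, Frazier, Henderson, and Waeber (2019) obtain the rate $n^{-1/2+\epsilon}$ by combining probabilistic bisection with tests of power one. Rodriguez and Ludkovski (2020) estimate $p$ from batches. Yu, Banerjee, and Ritov (2026) obtain $(\ln^3 n/n)^{1/(2\alpha)}$ when the signal grows at least like $|x-x^*|^\alpha$, and a stretched exponential rate at a jump. See Karp and Kleinberg (2007), Castro and Nowak (2008), Ramdas and Singh (2013), Zhu et al. (2016), and Gretta and Price (2023) for related results. These rates assume monotonicity or a pointwise bound, so the question of *finding* a reliable point does not arise. Hanneke and Yang (2015) use repeated queries to discard noisy points in active learning, with excess risk as the loss and under conditions that make very noisy points rare.

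At a single distance our problem is related to the search for a biased coin among many. The cost $1/(\eta s^2)$ is known there for two types of coins (Malloy, Tang, and Nowak 2013, Chandrasekaran and Karp 2014). It is known up to logarithmic factors when $\eta$ and $s$ are not given (Jamieson, Haas, and Recht 2016). See also Grossman and Moshkovitz (2016) and Lee and Valiant (2021).

Our algorithm borrows the early abandonment of unpromising coins from that literature. It also uses the division of effort among unknown signal levels (Levin 1987), tests of power one (Robbins and Siegmund 1974), backtracking (Feige et al. 1994), and a median of past iterates (Karp and Kleinberg 2007). The minimax characterization appears to be new. So do its two main ingredients: a search that recovers from wrong turns into regions with almost no signal, and a lower bound that is sharp for general signal distributions. All proofs are in the appendices.

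## 2 PROBLEM STATEMENT

Let $x^*\in(0,1)$ be the root, and call $\Delta(x):=2p(x)-1$ the *signal* at $x$. We assume that $\Delta$ is Borel measurable, that $\Delta(x^*)=0$, and that $0<\Delta(x)\le 1$ elsewhere. A query at $x$ returns $Y\in\{-1,+1\}$, whose conditional mean given the past is
$$\mu(x):=\Delta(x)\,\mathrm{sign}(x^*-x).$$
We allow queries outside $(0,1)$. The direction of the root is known there, so we set $\Delta=1$. The pair $(x^*,\Delta)$ is a *response*.

A policy chooses its queries sequentially, may randomize, and returns an estimate $\hat X_n$ after $n$ queries. We compare three kinds of policies.

- An *informed* policy (I) sees $Y$ and $p(x)$ after each query. This is the model of Waeber, Frazier, and Henderson (2011).
- A *blind* policy (B) sees only $Y$.
- A *nonrepeating* policy (N) is a blind policy whose query points are almost surely distinct, whatever answers it receives. An example is stochastic approximation on signs with slightly randomized step lengths.

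For an integer $k$, the two *shells* of index $k$ are
$$S_k^\pm:=\{x:\ 2^{-k}<\pm(x-x^*)\le 2^{1-k}\}.$$
Shells with $k\le0$ lie outside $(0,1)$. The *tail* of an interval $J$ is the function
$$G_J(s):=|\{x\in J:\Delta(x)\ge s\}|\,/\,|J|,\qquad 0<s\le1 .$$

An *envelope* is a sequence of functions $G_k:(0,1]\to[0,1/2]$, $k\ge1$, none identically zero, such that $G_k(s)$ is nonincreasing in both $s$ and $k$. Its *class* consists of all responses for which both shells of index $k$ have tail at least $G_k$, for every $k\ge1$. An envelope thus says how many reliable points there are at each distance, but not where they are. The cap of $1/2$ leaves room for weak points far from the root, so that a small reported value of $p$ does not by itself give the root away.

For a given envelope, let $n_{\rm I}(K)$ be the smallest $n$ for which some informed policy satisfies
$$\mathbb P\big(|\hat X_n-x^*|>2^{-K}\big)\le 1/4 \tag{1}$$
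for every response in the class. Define $n_{\rm B}(K)$ and $n_{\rm N}(K)$ in the same way. These budgets are governed by three *costs*:
$$\psi_{\rm I}(G):=\inf_{s}\Big(\frac1{G(s)}+\frac1{s^2}\Big),\qquad \psi_{\rm B}(G):=\inf_{s}\frac1{G(s)\,s^2},\qquad \psi_{\rm N}(G):=\Big(\int_0^1G(s)\,ds\Big)^{-2}.$$
Each cost is at least 1, decreases as $G$ increases, and grows by a factor of at most 4 when $G$ is halved.

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and $\ell(t):=1+\ln t$.

## 3 A RANDOMIZED BISECTION ALGORITHM

Any particular point may be almost useless, so the algorithm puts its questions to intervals. The three kinds of policies use the same search and differ only in how they test an interval.

### 3.1 Interval Tests

A *test* for an interval $J$ queries points of $J$ and may eventually stop. Stopping is evidence that the answers in $J$ point to the right. A test is *valid* if it stops with probability at most $1/2$ whenever $\mu\le0$ on $J$. A *fresh point* is an independent uniform draw from $J$.

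The first two tests bet on positive answers.

- **Test I.** Query a fresh point at odd steps. At even steps, query the point with the largest signal reported so far. Stop when $\prod_t(1+\Delta(X_t)Y_t/2)\ge2$, where $X_t$ and $Y_t$ are the queries and answers.
- **Test N($a$)**, for $0<a\le1$. Query fresh points, and stop when $\prod_t(1+aY_t/2)\ge2$.

The other two use a subroutine $\mathrm{Screen}(s,b)$, with $0<s\le1$ and $b\ge2$, that examines one point. It queries the point in batches of size $\lceil34/s^2\rceil$. A counter starts at 1. It rises by one after a batch with average at least $s/2$, and it falls by one after any other batch. The point *fails* if the counter reaches 0, and it *passes* if the counter reaches $H:=1+\lceil\log_8b\rceil$. Both tests run trials $t=1,2,\dots$ and stop at the first pass.

- **Test B($s$).** Trial $t$ applies $\mathrm{Screen}(s,2t)$ to a fresh point.
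- **Test U.** Trial $t$ draws $i\ge0$ with probability $\frac34 4^{-i}$. If $4^i>t$, the trial fails without a query. Otherwise it applies $\mathrm{Screen}(2^{-i},\,2t\ell(t)4^{-i})$ to a fresh point.

Tests I and U have no parameters, and only Test I uses reported values of $p$.

### 3.2 Algorithm Description

The state is a center $y$ and a radius $r$, initially $y=1/2$ and $r=2$. Each *round* proceeds as follows.

1. For each level $d=0,1,2,\dots$, set $R_d=2^dr$ and $w_d=R_d/32$. The *candidates* of level $d$ are the points $z=y+iw_d$ with integer $i$, where $|i|\le32$ if $d=0$ and $16\le|i|\le32$ if $d\ge1$.
2. Give each candidate two *flanks*, $[z-5w_d,\,z-w_d]$ and $[z+w_d,\,z+5w_d]$. On each flank, run $2d+24$ independent copies of the test, one after another. On right flanks, reverse the signs of the answers. A flank is *finished* when all its copies have stopped.
3. Interleave this work. Turn $t=1,2,\dots$ belongs to the level $d$ for which $t/2^d$ is an odd integer. Each level passes its turns in rotation to its flanks, of which there are at most 130. An unfinished flank makes one query per turn.
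4. As soon as both flanks of a candidate $z$ of level $d$ are finished, discard all tests and move to the state $(z,R_d/2)$.

The estimate $\hat X_n$ is the lower median of the $n$ centers in force at the first $n$ queries.

Level 0 refines the current guess, while the other levels watch for evidence that it is wrong. The algorithm never has to refute a wrong center by sampling near it, where there may be almost no signal.

When an envelope is given, Tests B and N are tuned as follows, with $G_k\equiv1/2$ for $k\le0$. On a flank of length $2^{1-k}$, Test B uses any $s$ with $1/(G_k(s)s^2)\le2\psi_{\rm B}(G_k)$, and Test N uses $a=\frac12\int_0^1G_k$.

### 3.3 Algorithm Analysis

The first result gives the minimax budgets. The next two concern policies that do not know the envelope, and the last concerns sample paths.

**Theorem 1** *For every envelope, every $K\ge1$, and each kind of policy $\bullet\in\{{\rm I},{\rm B},{\rm N}\}$,*
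$$c\sum_{k=1}^{K-13}\psi_\bullet(G_k)\ \le\ n_\bullet(K)\ \le\ C\sum_{k=1}^{K+3}\psi_\bullet(G_k). \tag{2}$$
*The algorithm attains the upper bounds with Test I and with the tuned Tests B and N, respectively.*

The two ranges of summation correspond to tolerances that differ by a fixed factor. If the costs grow at most geometrically, the two sides of (2) have the same order as $K\to\infty$.

Since $uv\le(u+v)^2$, we have $\psi_{\rm B}\le\psi_{\rm I}^2$, and therefore
$$n_{\rm I}(K)\le n_{\rm B}(K)\le C\,n_{\rm I}(K+16)^2. \tag{3}$$
Section 4.1 shows that both extremes occur.

The lower bound for blind policies also covers policies that see a real-valued output with arbitrary median-zero noise. Indeed, that output could be $Y$ times an independent exponential variable, whose magnitude carries no information.

The next result involves no envelope. For a given response, define
$$\bar\psi_k:=\max_\pm\psi_{\rm I}\big(G_{S_k^\pm}\big),\qquad \bar\kappa_k:=\max_\pm\Big(\frac1{|S_k^\pm|}\int_{S_k^\pm}\Delta^2\Big)^{-1}.$$
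Both are finite. Let $T_K:=\sup\{n:|\hat X_n-x^*|>2^{-K}\}$, with $\sup\emptyset=0$.

**Theorem 2** *For every response and every $K\ge1$, the algorithm satisfies*
$$\mathbb E[T_K]\le C\sum_{k=1}^{K+3}\bar\psi_k\quad\text{with Test I},\qquad \mathbb E[T_K]\le C\sum_{k=1}^{K+3}\bar\kappa_k\,\ell(\bar\kappa_k)\quad\text{with Test U}.$$
*In both cases $\hat X_n\to x^*$ almost surely.*

In particular, consistency needs neither the values of $p$ nor the condition of Waeber, Frazier, and Henderson (2011) that $p$ be bounded away from $1/2$ outside neighborhoods of the root.

On the class of an envelope, Markov's inequality gives $\bar\kappa_k\le\psi_{\rm B}(G_k)$. So Test U loses at most a logarithm of the cost at each distance. No blind policy can avoid this loss for all envelopes.

**Theorem 3** *Let $K\ge5$ and $\psi\ge K$. There are finitely many envelopes, each with $n_{\rm B}(K)\le C\psi$, such that any blind policy satisfying (1) on all of their classes has $n\ge c\,\psi\ln\psi$.*

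Finally, geometric convergence survives without any knowledge of $p$, provided that the signal does not fade in mean square.

**Theorem 4** *If $\bar\kappa_k\le\kappa$ for all $k$, then with Test U, almost surely,*
$$\limsup_{n\to\infty}\frac1n\ln|\hat X_n-x^*|\le-\frac{c}{\kappa\,\ell(\kappa)}.$$

## 4 RATES OF CONVERGENCE

We now evaluate these bounds in three cases.

### 4.1 Power Laws

Take $G_k(s)=2^{-\beta k-1}\mathbb 1\{s\le2^{-\alpha k}\}$, where $\alpha,\beta\ge0$ are not both zero. At distance $u$ from the root, a fraction of order $u^\beta$ of the points then has signal at least of order $u^\alpha$. By Theorem 1, the best tolerance attainable with $n$ queries has the following order.

| Policy | General $\alpha,\beta$ | $\alpha=1,\ \beta=0$ | $\alpha=1,\ \beta=2$ |
|---|---|---|---|
| Informed | $n^{-1/\max(2\alpha,\beta)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Blind | $n^{-1/(2\alpha+\beta)}$ | $n^{-1/2}$ | $n^{-1/4}$ |
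| Nonrepeating | $n^{-1/(2\alpha+2\beta)}$ | $n^{-1/2}$ | $n^{-1/6}$ |

When $\beta=0$, being told $p$ is worth only a constant factor. When $\beta=2\alpha$, withholding $p$ squares the budget. Test U attains $(\ln n/n)^{1/(2\alpha+\beta)}$ without knowing $\alpha$ or $\beta$.

Waeber, Frazier, and Henderson (2011) observed geometrically convergent paths for $\Delta(x)=|x-x^*|$. That response belongs to the class with $\alpha=1$ and $\beta=0$, on which no informed policy can guarantee a rate better than $n^{-1/2}$. Their example is special in that the reported value of $p$ discloses the distance to the root.

### 4.2 Mean-Square Classes

Let $2\le\kappa_1\le\kappa_2\le\cdots$, and consider all responses with $\bar\kappa_k\le\kappa_k$ for every $k$. On this class, (2) holds with cost $\kappa_k$ for informed policies and with cost $\kappa_k\ln\kappa_k$ for blind policies. Thus Tests I and U are minimax on all these classes at once.

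The upper bounds follow from Theorem 2. Here $\bar\psi_k\le4\kappa_k$, because $\Delta^2\ge1/(2\kappa_k)$ on at least a fraction $1/(2\kappa_k)$ of each shell.

For the lower bounds, the class contains the classes of two envelopes. The first is $G_k\equiv1/\kappa_k$, for which $\psi_{\rm I}(G_k)\ge\kappa_k$. The second is $G_k(s)=\frac12\min(1,a_k/s^2)$, where $a_k\in(0,1]$ solves $a_k\ell(1/a_k)=2/\kappa_k$. For this envelope $\int_0^12sG_k(s)\,ds=1/\kappa_k$, and, since $a_k\le2/\kappa_k$,
$$\psi_{\rm B}(G_k)=2/a_k=\kappa_k\ell(1/a_k)\ge\kappa_k\ln\kappa_k.$$

### 4.3 Geometric Rates

A class admits a geometric rate when $n_\bullet(K)=O(K)$. The costs are nondecreasing in $k$, so by (2) this happens exactly when they are bounded. For each of the three costs, boundedness is equivalent to $\inf_kG_k(s)>0$ for some $s>0$.

A geometric rate is therefore possible on the class of an envelope if and only if a fixed fraction of every shell is guaranteed a fixed signal. Being told $p$ can improve the exponent, but it does not change which classes admit such a rate.

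## 5 CONCLUSIONS AND OPEN QUESTIONS

We determined the minimax budget for every envelope class, with and without knowledge of the oracle's reliability. That knowledge is worth only a constant factor when reliable points are common. It can reduce the budget to its square root when they are both rare and weak. Several questions remain.

- Our constants are large, and we have not tested the algorithm numerically. Does a randomized form of probabilistic bisection satisfy Theorem 2 with small constants?
- Our hard responses oscillate rapidly. How do the costs change under a prescribed modulus of continuity?
- The median of $O(\ln(1/\gamma))$ independent runs has failure probability at most $\gamma$. What is the optimal dependence on $\gamma$?

## A INTERVAL TESTS

**Lemma 1** *Apply $\mathrm{Screen}(s,b)$ at a point $x$, and let $\pi$ be the probability of passing.*

*(i) If $\mu(x)\le0$, then $\pi\le b^{-2}$.*

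*(ii) If $\mu(x)\ge s$, then $\pi\ge1/2$.*

*(iii) For every value of $\mu(x)$, the number of queries has mean at most $Cs^{-2}(1+b\pi)$ and $L^2$-norm at most $Cs^{-2}b$.*

*Proof.* Let $\theta$ be the probability that the counter rises, and let $\omega=(1-\theta)/\theta$. The gambler's ruin formula gives $\pi=(1+\omega+\dots+\omega^{H-1})^{-1}$.

In case (i), Hoeffding's inequality gives $\theta\le e^{-34/8}<1/65$. Hence $\omega\ge64$ and $\pi\le64^{-(H-1)}\le b^{-2}$. In case (ii) it gives $\omega\le1/64$, so $\pi\ge1-\omega\ge1/2$.

For (iii), any $H$ consecutive steps in the likelier direction end the screen. So the number of batches is stochastically at most $H$ times a geometric variable with mean $2^H$. Its mean is at most $4^H$, and its $L^2$-norm is at most $2\cdot4^H\le128b$, since $8^H\le64b$.

If $\theta>1/3$, then $\omega<2$ and $\pi\ge2^{-H}$, so the mean number of batches is at most $8^H\pi\le64b\pi$. If $\theta\le1/3$, the counter has drift at most $-1/3$, so the mean is at most 3 by Wald's identity. □

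**Lemma 2** *All four tests are valid. If $J$ lies to the left of $x^*$, then the number $\tau$ of queries satisfies the following bounds.*

*(i) For Test I, $\mathbb E\tau\le10\,\psi_{\rm I}(G_J)$.*

*(ii) For Test N($a$), $\mathbb E\tau\le5/a^2$ if $a\le\int_0^1G_J$.*

*(iii) For Test B($s$), $\mathbb E\tau\le C/(G_J(s)s^2)$.*

*(iv) For Test U, $\mathbb E\tau\le C\kappa\ell(\kappa)$ and $\mathbb E\tau^2\le C\kappa^6$ if the mean of $\Delta^2$ on $J$ is at least $1/\kappa$.*

*Proof.* *Tests I and N.* If $\mu\le0$ on $J$, both products are nonnegative supermartingales that start at 1. They reach 2 with probability at most $1/2$.

Now let $\mu=\Delta$ on $J$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the product in Test I has drift at least $\Delta(X_t)^2/4$. The stopped product is at most 3, so optional stopping gives
$$\mathbb E\sum_{t\le\tau}\Delta(X_t)^2\le4\ln3<5 .$$
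Fix $s$, and let $N$ be the index of the first fresh point with signal at least $s$. Every even step from $2N$ onward has signal at least $s$, so $\tau\le2N+2s^{-2}\sum_{t\le\tau}\Delta(X_t)^2$. Since $\mathbb EN=1/G_J(s)$, this proves (i). In Test N the drift is at least $a^2/4$, and optional stopping gives (ii).

For the other two tests, let $\pi_t$ be the probability that trial $t$ ends in a pass, and let $N$ be the first such trial. The trials are independent, so $\mathbb P(N\ge t)\pi_t=\mathbb P(N=t)$.

*Test B.* If $\mu\le0$ on $J$, then $\sum_t\pi_t\le\sum_t(2t)^{-2}<1/2$. If $\mu=\Delta$ on $J$, then $\pi_t\ge G_J(s)/2$, and Lemma 1 gives
$$\mathbb E\tau\le Cs^{-2}\sum_t\mathbb P(N\ge t)(1+2t\pi_t)=3Cs^{-2}\,\mathbb EN\le\frac{6C}{G_J(s)s^2}.$$

*Test U.* If $\mu\le0$ on $J$, then
$$\pi_t\le\sum_{i:\,4^i\le t}\frac34\,4^{-i}\,\frac{16^i}{4t^2\ell(t)^2}\le\frac1{4t\ell(t)^2},$$
and these bounds sum to at most $1/2$.

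Now let $\mu=\Delta$ on $J$. For a point with $\Delta^2\ge4/t$, the smallest $i$ with $2^{-i}\le\Delta$ satisfies $4^{-i}\ge\Delta^2/4\ge1/t$. Hence, for $t\ge8\kappa$,
$$\pi_t\ge\frac38\sum_{i:\,4^i\le t}4^{-i}G_J(2^{-i})\ge\frac3{32}\Big(\frac1\kappa-\frac4t\Big)\ge\frac3{64\kappa}.$$
It follows that $\mathbb P(N\ge t)\le Ce^{-ct/\kappa}$.

At most $\ell(t)$ values of $i$ satisfy $4^i\le t$. By Lemma 1, trial $t$ therefore uses at most $C\ell(t)(1+t\pi_t)$ queries on average. Thus
$$\mathbb E\tau\le C\sum_t\mathbb P(N\ge t)\,\ell(t)(1+t\pi_t)\le C\,\mathbb E[N\ell(N)]\le C\kappa\ell(\kappa).$$
The length of trial $t$ has $L^2$-norm at most $Ct\ell(t)$ and is independent of the event $\{N\ge t\}$. Minkowski's inequality gives $\|\tau\|_2\le C\sum_tt\ell(t)\,\mathbb P(N\ge t)^{1/2}\le C\kappa^3$. □

## B UPPER BOUNDS

For a state $(y,r)$, set
$$\rho:=|y-x^*|,\qquad D:=\max(r,3\rho),\qquad Q:=D/r .$$
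Initially $D=2$ and $Q=1$. Primes denote values after one round, and the subscript $j$ denotes values at the start of round $j$.

**Lemma 3** *Suppose the tests are valid. Suppose also that a test has expected length at most $t_k<\infty$ on every flank of length $2^{1-k}$ that contains a shell of index $k$ and is either a left flank to the left of $x^*$ or a right flank to the right of $x^*$. Then*
$$\mathbb E[T_K]\le C\sum_{k\le K+3}\min(1,2^k)\,t_k .$$

*Proof.* *Step 1: the length of a round.* Let $d^*$ be the smallest level with $R_{d^*}\ge\rho$. Then
$$R_{d^*}\le D\le3R_{d^*},\qquad 2^{d^*}\le Q. \tag{4}$$
Define the *index* $k$ of the round by $R_{d^*}=2^{4-k}$, so that $2w_{d^*}=2^{-k}$.

Some candidate of level $d^*$ is within $w_{d^*}/2$ of $x^*$. Its flanks have length $2^{1-k}$, lie on the correct sides of $x^*$, and contain $S_k^-$ and $S_k^+$. Each of them receives one turn in every $130\cdot2^{d^*+1}$, and the round is over once both are finished. Given the state, the expected number of queries in the round is therefore at most
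$$130\cdot2^{d^*+1}\cdot2(2d^*+24)\,t_k\le CQ^2t_k. \tag{5}$$

*Step 2: the outcome of a round.* Suppose the round selects a candidate $z$ of level $d$. Call the round *accurate* if $|z-x^*|\le5w_d$. A candidate that violates this inequality has one flank entirely on the wrong side of $x^*$. By validity,
$$\mathbb P(\text{inaccurate selection at level }d\mid\text{state})\le\epsilon_d:=65\cdot2^{-2d-24}. \tag{6}$$

After an accurate round, $3\rho'\le15w_d<R_d/2=r'$, so $D'=R_d/2$. If $d=0$, then $R_d=r\le D$. If $d\ge1$, then $\rho\ge11w_d$, so $D\ge33w_d>R_d$. In either case,
$$D'\le D/2,\qquad Q'=1. \tag{7}$$

After any round, $|\rho'-\rho|\le R_d$, which gives $D'\le D+3R_d$ and $D\le D'+3R_d\le7D'$. With $\lambda_d:=2^{d+3}$, it follows that
$$1/\lambda_d\le D'/D\le\lambda_d,\qquad Q'\le2Q+6\le8Q. \tag{8}$$

*Step 3: the number of rounds of a given index.* Fix $k$ and put $u=D/2^{4-k}$. Define
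$$\phi(u)=\frac u{1+u},\qquad\chi(u)=\frac u{(1+u)^2},\qquad V=4\phi(u)+2(Q^2-1)\chi(u)\ge0.$$
Concavity of $\phi$ gives $\phi(u')\le\phi(u)+(u'/u-1)\chi(u)$. Moreover, $\ln\chi$ is 1-Lipschitz as a function of $\ln u$.

After an accurate round, (7) yields
$$V'\le4\phi(u)-2\chi(u)=V-2Q^2\chi(u).$$
After an inaccurate round at level $d$, (8) yields
$$V'\le4\phi(u)+4\lambda_d\chi(u)+128\lambda_dQ^2\chi(u)\le V-2Q^2\chi(u)+134\lambda_dQ^2\chi(u).$$
Since $134\sum_d\lambda_d\epsilon_d<1$, we obtain $\mathbb E[V'\mid\text{state}]\le V-Q^2\chi(u)$.

The initial value of $V$ is $4\phi(2^{k-3})$. By (4), a round of index $k$ has $1\le u\le3$, and hence $\chi(u)\ge3/16$. Summing over rounds gives
$$\mathbb E\sum_jQ_j^2\,\mathbb 1\{\text{round }j\text{ has index }k\}\le C\min(1,2^k). \tag{9}$$

*Step 4: the estimate.* Let $W$ be the total number of queries made in rounds with $\rho>2^{-K}$. Such rounds have index at most $K+3$, because $R_{d^*}\ge\rho$. So (5) and (9) bound $\mathbb EW$ by the stated sum. If $|\hat X_n-x^*|>2^{-K}$, then at least $n/2$ of the first $n$ queries belong to such rounds. Hence $T_K\le2W$. □

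*Proof of Theorem 2 and of the upper bounds in Theorem 1.* In Lemma 3 the shell makes up half of the flank, so the tail of the flank is at least half that of the shell. By Lemma 2 and its mirror image, we may take $t_k=C$ for $k\le0$. For $k\ge1$ we may take $t_k=C\bar\psi_k$ with Test I and $t_k=C\bar\kappa_k\ell(\bar\kappa_k)$ with Test U. This gives the bounds in Theorem 2. Every $T_K$ is then almost surely finite, so $\hat X_n\to x^*$.

On the class of an envelope, $\bar\psi_k\le\psi_{\rm I}(G_k)$, and the tuned tests allow $t_k=C\psi_{\rm B}(G_k)$ and $t_k=C\psi_{\rm N}(G_k)$. By Markov's inequality, (1) holds for every positive integer $n\ge4\,\mathbb E[T_K]$. □

*Proof of Theorem 4.* By (6), (7) and (8), conditionally on the state,
$$\mathbb E[D']\le0.51D,\qquad\mathbb E[Q'^2]\le1+Q^2/2,\qquad\mathbb E[Q'^4]\le1+Q^4/2 .$$
The first inequality and the Borel–Cantelli lemma give $D_j\le(2/3)^j$ for all large $j$. The third gives $\sup_j\mathbb EQ_j^4\le2$.

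Let $\tau_j$ be the length of round $j$, and write $\psi=\kappa\ell(\kappa)$. Step 1 above and Lemma 2(iv) show that $\tau_j$ has conditional mean at most $CQ_j^2\psi$ and conditional second moment at most $CQ_j^4\kappa^6$. Apply the strong law for martingale differences with bounded variances, first to $Q_j^2$ and then to $\tau_j$. Almost surely, for all large $m$,
$$\sum_{j\le m}Q_j^2\le3m,\qquad\sum_{j\le m}\tau_j\le C\psi m.$$
So for large $n$, every query numbered above $n/3$ is made with a center within $e^{-cn/\psi}$ of $x^*$. These are more than half of the first $n$ queries, so the median satisfies the same bound. □

## C LOWER BOUNDS

We first show that a blind policy cannot quickly tell weak or rare signals from no signal. We write TV for total variation distance. The following consequence of the chain rule and Pinsker's inequality is used repeatedly. Suppose two models differ only in at most $m$ answers, which are fair in one model and have conditional means of size at most $v$ in the other. Then
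$$\mathrm{TV}\le v\sqrt{m/2}. \tag{10}$$

**Lemma 4** *Fix $x^*$ and an interval $I$, and consider two models that agree outside $I$. Under $\mathbb P$, each point $x\in I$ receives an independent signal at its first query and keeps it. This signal is at least $s$ with probability $F_x(s)$, and its mean is at most $v$. Under $\mathbb P_0$, all answers in $I$ are fair coin flips. Observe a blind policy up to a bounded stopping time by which at most $m$ queries in $I$ have been answered. Then*
$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le v\sqrt{8m}+4\,\mathbb E_0\sum_xF_x\Big(\frac1{4\sqrt{\Gamma_x}}\Big). \tag{11}$$
*The sum is over the distinct points of $I$ with an answered query. The variable $\Gamma_x\ge1$ depends only on the answers at $x$, and $\mathbb E_0\sum_x\Gamma_x\le5m$. In particular, if $F_x(s)\le a/s^2$ for all $x$ and $s$, then*
$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le\sqrt{32am}+320am. \tag{12}$$

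*Proof.* Let $\xi_1,\dots,\xi_t$ be the answers at $x$, signed so that $+1$ means correct, and let $\Sigma_i$ be their partial sums, with $\Sigma_0=0$. Set
$$\Gamma(i):=i+\max_{0\le h<i}\Sigma_h^2,\qquad\Gamma_x:=\Gamma(t).$$
Label the points in order of first visit. Under $\mathbb P_0$, the running sum for each label is a martingale whose quadratic variation is the number of its answers. Doob's $L^2$ inequality gives $\mathbb E_0\sum_x\Gamma_x\le m+4m$.

Call the $i$th answer at $x$ *active for $s$* if $s^2\Gamma(i)\le1/16$. This is determined before the answer is seen, and the active answers form an initial segment. Define
$$M_s:=\prod_{i\le t}(1+s\xi_i),\qquad\tilde M_s:=\prod_{i\text{ active for }s}(1+s\xi_i).$$
If $i$ is the last active answer, then $s\le1/4$, $s|\Sigma_i|\le1/2$, and $s^2i\le1/16$. Since $s\Sigma_i-s^2i\le\ln\tilde M_s\le s\Sigma_i$, we have
$$1/2\le\tilde M_s\le2 .$$
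This also holds when no answer is active.

Let $L_x$ and $\tilde L_x$ be the averages of $M_s$ and $\tilde M_s$ over the law of the signal at $x$. Then $L:=\prod_xL_x$ is the density of $\mathbb P$ with respect to $\mathbb P_0$. Likewise, $\tilde L:=\prod_x\tilde L_x$ is the density of the model $\tilde{\mathbb P}$ in which inactive answers are fair. By Bayes' rule and the bounds on $\tilde M_s$, each answer in $I$ has conditional mean of size at most $4v$ under $\tilde{\mathbb P}$. So (10) gives $\mathbb E_0(1-\tilde L)_+\le v\sqrt{8m}$.

Write $f_x=F_x(1/(4\sqrt{\Gamma_x}))$. We have $M_s=\tilde M_s$ unless $s>1/(4\sqrt{\Gamma_x})$, so
$$L_x\ge\tilde L_x-2f_x\ge\tilde L_x(1-4f_x).$$
Therefore $L\ge\tilde L\,(1-4\sum_xf_x)_+$, and
$$(1-L)_+\le(1-\tilde L)_++4\sum_xf_x .$$
Taking expectations under $\mathbb P_0$ proves (11). If $F_x(s)\le a/s^2$, then we may take $v=2\sqrt a$, and $f_x\le16a\Gamma_x$. This gives (12). □

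*Proof of the lower bounds in Theorem 1.* Fix a kind of policy and write $\psi_k=\psi_\bullet(G_k)$. This sequence is nondecreasing. Take a policy with budget $n$ that satisfies (1) on the class. We construct a random response whose signal strengths say nothing about the root.

*Step 1: an idealized model.* Let $\mathcal C_j$ be the set of $x\in[0,1)$ whose first $j$ digits in base 4 belong to $\{1,2\}$. It consists of $2^j$ half-open intervals of length $4^{-j}$. Draw $x^*$ with independent digits, each uniform on $\{1,2\}$, and let $I_j$ be the one of these intervals that contains it.

For $x\in(0,1)$, let $j(x)$ be the largest $j\le K$ with $x\in\mathcal C_j$, and let $k(x):=\max(1,2j(x)-3)$. For $u\in[0,1]$, put
$$h_k(u):=\max\big(\psi_k^{-1/2},\ \sup\{s\in(0,1]:2G_k(s)\ge u\}\big).$$
This function takes values in $(0,1]$ and is nonincreasing in $k$. It satisfies $h_k(u)\ge s$ whenever $u\le2G_k(s)$.

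In the *idealized model* $\mathbb P$, each point $x\in(0,1)$ receives an independent uniform label $U(x)$ at its first query. Its signal is $h_{k(x)}(U(x))$ from then on. We use the convention $\mathrm{sign}(0)=1$ in this model.

*Step 2: the policy satisfies (1) in the idealized model.* Let $S$ be a shell of index $k\ge1$, and put $i=\lceil k/2\rceil$ and $S^\circ=S\setminus\mathcal C_{i+2}$. The base-4 intervals of length $4^{-i}$ that overlap $S$ have total length at most $2|S|$. At most a quarter of each lies in $\mathcal C_{i+2}$. So $|S^\circ|\ge|S|/2$. Also, $k(x)\le2i-1\le k$ on $S^\circ\cap(0,1)$.

Given $x^*$ and $\varepsilon>0$, cut each shell into finitely many intervals, called cells, of length at most $\varepsilon$, each contained in $S^\circ$ or disjoint from it. On each cell let $U$ be the linear map onto $[0,1]$, shifted modulo 1 by an independent uniform variable. On a one-point cell, let $U$ be that variable. Define $\Delta(x)=h_{k(x)}(U(x))$ on $(0,1)\setminus\{x^*\}$.

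For every realization, $U$ is uniformly distributed over $S^\circ$. Hence $\Delta\ge s$ on at least a fraction $2G_k(s)$ of $S^\circ$, and so on at least a fraction $G_k(s)$ of $S$. Every realization is therefore a response in the class.

This model can be coupled with the idealized one until the policy queries $x^*$ or two distinct points of one cell. In the idealized model, the first event has probability zero. Indeed, given the policy's randomization and the sequence of labels, only finitely many points can be queried, while $x^*$ is independent of these variables and has no atoms. The second event requires two distinct queries within distance $\varepsilon$, so its probability tends to zero with $\varepsilon$. Letting $\varepsilon\to0$ proves (1) under $\mathbb P$.

*Step 3: removing the information in $I_j$.* Fix $j$ with $2\le j\le(K-9)/2$, and set
$$k=2j-3,\qquad\psi=\psi_k,\qquad m=\lfloor\psi/20000\rfloor.$$
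Let $\mathbb P_0$ be the idealized model with all answers in $I_j$ replaced by fair coin flips. Reported values of $p$ are left unchanged.

Stop the policy when it names its $(m+1)$st query in $I_j$, before that query is answered, or else when it returns its estimate. The *record* consists of $x^*$, the policy's randomization, and everything up to this moment. We claim that its laws under $\mathbb P$ and $\mathbb P_0$ are within $1/8$ in total variation. Condition on $x^*$, and note that every point of $I_j$ has signal at most $h_k(U(x))$.

- *Informed policies.* For $s>s_0:=\sqrt{2/\psi}$, the definition of $\psi_{\rm I}$ gives $G_k(s)\le2/\psi$. So a new point has signal above $s_0$ with probability at most $4/\psi$. Making the answers at such points fair changes the law by at most $4m/\psi$. By (10), making the remaining answers fair changes it by at most $\sqrt{m/\psi}$.
- *Blind policies.* Since $G_k(s)\le1/(\psi s^2)$, the signal is at least $s$ with probability at most $2/(\psi s^2)$. Apply (12) with $a=2/\psi$, for which $am\le10^{-4}$.
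- *Nonrepeating policies.* Every query has a new label, so its answer has conditional mean of size at most $\int_0^1h_k\le\psi^{-1/2}+2\int_0^1G_k=3\psi^{-1/2}$. Apply (10).

In each case the total is below $1/8$.

*Step 4: counting queries.* Let $A$ be the event that one of the following holds.

- The policy makes at most $m$ queries in $I_j$, and $|\hat X_n-x^*|\le2^{-K}$.
- The policy names $m+1$ queries in $I_j$, and more than half of these first $m+1$ lie in $I_{j+4}$.

The record determines $A$. Under $\mathbb P_0$, the later digits of $x^*$ are independent of everything else in the record. Conditionally, then, any point named by the policy lies in $I_{j+4}$ with probability at most $1/16$.

In the second case, Markov's inequality bounds the conditional probability of $A$ by $1/8$. In the first case, the interval of length $2^{1-K}\le4^{-(j+4)}$ around $\hat X_n$ meets at most two of the 16 possible positions of $I_{j+4}$, which gives the same bound. Thus $\mathbb P_0(A)\le1/8$ and $\mathbb P(A)\le1/4$.

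By Step 2, with $\mathbb P$-probability at least $1/2$, the estimate is within $2^{-K}$ of $x^*$ and $A$ fails. On this event, at least $(m+1)/2$ queries lie in $I_j\setminus I_{j+4}$. So the expected number of queries in that set is at least $(m+1)/4\ge\psi_{2j-3}/80000$.

A point belongs to at most four of the sets $I_j\setminus I_{j+4}$. Summing over $j$ and using monotonicity of $\psi_k$,
$$4n\ \ge\ \frac1{80000}\sum_{\substack{1\le k\le K-12\\ k\text{ odd}}}\psi_k\ \ge\ \frac1{160000}\sum_{k=1}^{K-13}\psi_k .\qquad\square$$

*Proof of Theorem 3.* Let $i$ range over the integers $i\ge0$ with $4^i\le\sqrt\psi$. Their number $q$ satisfies $(\ln\psi)/3\le q\le\psi$. Define the $i$th envelope by
$$G_k\equiv\tfrac12\quad(k\le K-4),\qquad G_k(s)=\frac{4^i}\psi\,\mathbb 1\{s\le2^{-i}\}\quad(k\ge K-3).$$
Its blind costs are 2 and $\psi$, respectively, so Theorem 1 gives $n_{\rm B}(K)\le C(K+\psi)\le C\psi$.

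Draw $x^*$ uniformly from a fixed interval $I\subset(0,1)$ of length $2^{4-K}$, and set $\Delta=1$ outside $I$. In model $\mathbb P_i$, a point of $I$ has signal $2^{-i}$ if its label is at most $4^i/\psi$, and signal $1/\psi$ otherwise. Shells with $k\le K-4$ do not meet $I$. The cell construction of Step 2 therefore produces responses in the $i$th class, and the policy satisfies (1) under every $\mathbb P_i$.

If all answers in $I$ are fair, the estimate is independent of $x^*$ and lies within $2^{-K}$ of it with probability at most $1/8$. So for each $i$, the total variation distance between $\mathbb P_i$ and this fair model, averaged over $x^*$, is at least $5/8$.

Under $\mathbb P_i$, the mean signal in $I$ is at most $(2^i+1)/\psi\le2\psi^{-3/4}$. Let $F^{(i)}(s)$ be the probability that this signal is at least $s$. Then
$$\frac1q\sum_iF^{(i)}(s)\le\frac2{q\psi s^2}.$$
For $s>1/\psi$ this follows by summing a geometric series, and for $s\le1/\psi$ the right side exceeds 1.

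The law of the variables $\Gamma_x$ in the fair model depends on neither $i$ nor $x^*$. Averaging (11) over both, with $m=n$, gives
$$\frac58\le\sqrt{32n}\;\psi^{-3/4}+\frac{640\,n}{q\psi}.$$
Hence $n\ge c\min(\psi^{3/2},q\psi)\ge c\,\psi\ln\psi$. □
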